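\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\gset}{\mathcal{V}_{\mathsf{R}}}
\newcommand{\GR}{\mathcal{G}_{\mathsf{R}}}
\newcommand{\Nb}{\overline{\mathcal{N}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}
\newcommand{\census}{\textsc{Census}}
\newcommand{\fast}{\textsc{FastCensus}}
\newcommand{\agree}{\textsc{Agree}}

\title{Exactly optimal Byzantine-robust learning\\ on every graph via cohesive sets}
\author{Claude}
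\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately workers can learn over an arbitrary communication graph when each may have Byzantine neighbors of total weight $\delta$. Call a set of regular workers \emph{cohesive} if each member puts weight at most $\delta$ on the regular workers outside it. Suppose $n$ workers are regular and the smallest cohesive set containing worker $i$ has $k_i$ members. Then the optimal squared error of worker $i$, in averaging and in non-convex stochastic optimization, is \emph{exactly} $\frac{n-k_i}{k_i}\zeta^2$, where $\zeta^2$ is the heterogeneity. One algorithm attains this value for all workers on all graphs, without signatures or knowledge of the topology. If the spectral gap $\gamma$ exceeds $\delta$, the value is at most $\delta\zeta^2/(\gamma-\delta)$, compared with the earlier $O(\delta\zeta^2/\gamma^2)$. It can also remain $O(\delta\zeta^2)$ as $\gamma\to0$. The general algorithm takes exponential time. For unit-disk networks we give a polynomial-time algorithm that, in the small-error regime, loses only constant factors in the error and in $\delta$. In particular, evenly deployed sensor networks of any size match the accuracy of a trusted server up to a constant.
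\end{abstract}

\section{Introduction}
\begin{quotation}
\hfill``\emph{Concordia res parvae crescunt}''.
\end{quotation}

In decentralized training, workers fit a model to their joint data while exchanging messages only with their neighbors. Some neighbors may be \emph{Byzantine}: they collude, see the whole system, and send whatever they like. A trusted server facing a small fraction $\delta$ of attackers can drive the squared gradient norm to $\Theta(\delta\zeta^2)$ and no further \citep{karimireddy2022}. We ask what replaces this number when the server is replaced by a graph.

\citet{he2022} gave an answer in terms of the spectral gap $\gamma$. Their \textsc{ClippedGossip} reaches $O(\delta\zeta^2/\gamma^2)$ when $\delta=O(\gamma^2)$. They showed that one attacker can defeat any algorithm on a dumbbell graph by simulating a fake clique, and they proposed $\delta/\gamma^2$ as the measure of difficulty. \citet{gaucher2025} relaxed the condition to $\delta=O(\gamma)$. Three questions remain: 1) the lower bounds concern specially built graphs, so what is the optimal error of a \emph{given} graph? 2) What can workers achieve when $\delta$ exceeds $\gamma$? 3) Sensor networks, the motivating example of \citet{he2022}, have $\gamma\to0$ as they grow. Must they be fragile?

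We answer all three. Our contributions are the following.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item We find the exact minimax error of every worker in every graph, for every $\delta$ and in every dimension (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It depends only on $n$ and the size of the smallest cohesive set containing the worker. The algorithm \census{} attains it for all workers at once.
\item We show that the same number is the exact error floor of non-convex stochastic optimization. Whenever consensus is possible at all, a constant multiple of the common floor is reached with a sample complexity of the same form as with a server (Theorems~\ref{thm:agree} and~\ref{thm:opt}).
\item We give a polynomial-time algorithm, \fast{}, that competes with this optimum on unit-disk networks with arbitrary, unknown positions (Theorem~\ref{thm:fast}). On evenly deployed networks it tolerates a constant fraction of attackers in every neighborhood with error $O(\delta\zeta^2)$, however small $\gamma$ is.
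\end{itemize}

\section{Related work}

With a server, trimmed means \citep{yin2018}, bucketing \citep{karimireddy2022} and nearest-neighbor mixing \citep{allouah2023} are standard defenses. For $n$ regular and $b$ Byzantine workers, \citet{allouah2023} show that no aggregator has a robustness coefficient below $b/(n-b)$, and they attain this order. \citet{elmhamdi2021} reduce serverless learning on the complete graph to approximate agreement on an average. Our optimization method follows that pattern.

On sparse graphs, known defenses use total-variation penalties \citep{peng2021}, clipping \citep{he2022}, or outlier removal \citep{wu2023}. The strongest general result we know is that of \citet{gaucher2025}. They show that half the algebraic connectivity is the largest Byzantine weight that can be tolerated on all graphs with that connectivity. Their bound on the squared bias of the limiting consensus is $O(\delta/\gamma^2)$ times the variance. Their Remark~3.6 leaves open that other graph quantities give more on particular graphs. Recent work studies other threat models, including label poisoning \citep{peng2026} and authenticated communication with a global fault budget \citep{mallick2026}.

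Cohesive sets are not new. The name is due to \citet{morris2000}, and they are close to the quorums of \citet{mazieres2015}. The absence of two disjoint cohesive sets is the known condition for iterative Byzantine consensus \citep{vaidya2012,leblanc2013}. There the output need only lie within the range of the inputs. Closest to our work, \citet{su2015} minimize a convex combination of scalar convex objectives. The number of non-trivial weights is at least the size of the smallest source component of a reduced graph, which is a cohesive set. The guaranteed weights are exponentially small, so this does not yield a sharp bound on the distance to the average.

Our algorithms borrow several tools. Accepting a message once enough neighbors repeat it is certified propagation \citep{koo2004}, which \citet{dibaji2019} use for averaging among known participants on strongly robust graphs. Charging fake identities to attack edges comes from Sybil defenses \citep{yu2008}, and our weight-doubling step resembles algorithms for fractional domination \citep{kuhn2003}. We also use interval intersection \citep{marzullo1990}, the stability of means under deletion \citep{steinhardt2018}, and midpoint agreement \citep{dolev1986}.

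\section{Setup}

\subsection{Decentralized threat model}
The regular workers form an undirected graph $\GR$ on a set $\gset$. Throughout, $n=|\gset|\ge2$ counts only regular workers. Each edge has a weight $W_{ij}=W_{ji}>0$. For $A\subseteq\gset$, let $W(i,A)$ be the total weight of the edges from $i$ to $A$.

\begin{assumption}[Network]\label{a:net}
$\GR$ is connected, and $W(i,\gset)+\delta<1$ for all $i\in\gset$.
\end{assumption}

The second condition is a normalization that leaves room for Byzantine edges and a self-weight. Let $\widetilde W$ be the doubly stochastic matrix on $\gset$ with off-diagonal entries $W_{ij}$, and let $\gamma$ be its spectral gap, as in \citet{he2022}.

An \emph{attack} attaches any finite number of Byzantine workers to $\GR$, so that the new edges have total weight at most $\delta$ at each regular worker. Thus $\delta$ bounds the quantity $\delta_{\max}$ of \citet{he2022}. We write $\Nb_i$ for $i$ together with all its neighbors, regular or not. Rounds are synchronous. Byzantine workers know the inputs and the whole history, and they may send a different finite message on each edge.

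\begin{assumption}[Local knowledge]\label{a:know}
A regular worker knows its input, the weights of its edges, $\delta$, and an upper bound $N\ge n$. It also holds a label, and the labels of regular workers are distinct.
\end{assumption}

Labels are neither authenticated nor known to other workers, and attackers may copy or invent them. Random strings of $\lceil\log_2(N^2/p)\rceil$ bits serve as labels except with probability $p$. The bound $N$ affects only the running time. Assumptions~\ref{a:net} and~\ref{a:know} hold throughout.

\begin{definition}[Cohesion]\label{def:cohesive}
A nonempty set $K\subseteq\gset$ is \emph{cohesive} if $W(j,\gset\setminus K)\le\delta$ for every $j\in K$. Let $k_i$ be the size of the smallest cohesive set containing $i$, and put
\[
\kappa_i:=\frac{n-k_i}{k_i},\qquad \kappa:=\max_{i\in\gset}\kappa_i .
\]
The network is \emph{indivisible} if every two cohesive sets intersect.
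\end{definition}

The set $\gset$ is cohesive, so $k_i$ is well defined. If $\kappa<1$, every cohesive set has more than $n/2$ members and the network is indivisible.

\subsection{Optimization assumptions}
The objective is $f:=\frac1n\sum_{i\in\gset}f_i$ on $\R^d$. All workers start at $x^0$, and $r_0:=f(x^0)-\inf f$ is finite.

\begin{assumption}[Smoothness, noise and heterogeneity]\label{a:opt}
Each $\nabla f_i$ is $L$-Lipschitz, and $\frac1n\sum_{i\in\gset}\norm{\nabla f_i(x)-\nabla f(x)}^2\le\zeta^2$ for all $x$. Given the history, fresh stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.
\end{assumption}

\section{Robust Decentralized Consensus}

Each regular worker holds an input $x_i\in\R^d$ and must output an estimate $z_i$ of $\bar x:=\frac1n\sum_{j\in\gset}x_j$. Let $s_c^2$ be the variance of coordinate $c$ of the regular inputs, and let $\rho^2:=\sum_cs_c^2=\frac1n\sum_j\norm{x_j-\bar x}^2$. A protocol has \emph{coefficient} $\hat\kappa$ at worker $i$ if, for all inputs and attacks,
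\begin{equation}\label{eq:coef}
|z_i[c]-\bar x[c]|^2\le\hat\kappa\,s_c^2\qquad\text{for every coordinate }c .
\end{equation}
This implies $\norm{z_i-\bar x}^2\le\hat\kappa\rho^2$.

\subsection{The Census algorithm}

In gossip, attackers can add a little bias in every round. \census{} avoids this by averaging only once, after the workers have ruled out false claims about who is in the network. A \emph{record} is a pair (label, vector), and the record of worker $i$ consists of its label and $x_i$. For a finite nonempty set $S$ of records, let $\mu_c(S)$ and $s_c(S)^2$ be the mean and variance of coordinate $c$ under the uniform distribution on $S$.

\begin{algorithm}[h]
\caption{\census{} on worker $i$}\label{alg:census}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{Flood.} For $N$ rounds, send all records seen so far, including your own. Let $\cL_i^0$ be the family of all sets of seen records that contain your own record.
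\item \textbf{Veto.} For $r=0,\dots,N-1$, exchange $\cL_i^r$ with the neighbors and set
\[
\cL_i^{r+1}:=\Big\{S\in\cL_i^r:\ \textstyle\sum_{\text{neighbors }j:\ S\notin\cL_j^r}W_{ij}\le\delta\Big\}.
\]
\item \textbf{Estimate.} For $S\in\cL_i^N$ let $\omega(S):=\min_{S'\in\cL_i^N}|S\cap S'|$. Output
\[
z_i[c]:=\max_{S\in\cL_i^N}\Big(\mu_c(S)-s_c(S)\sqrt{|S|/\omega(S)-1}\Big).
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
On every network, \census{} has coefficient $\kappa_i$ at every regular worker $i$. In particular, $\norm{z_i-\bar x}^2\le\kappa_i\rho^2$ after $2N$ rounds.
\end{theorem}

The proof is in \S\ref{app:main}. It rests on two facts: the true set of records is never vetoed, and every set that survives at $i$ contains the records of a cohesive set around $i$. The last step uses these facts without knowing $n$, $k_i$ or $\rho$.

Consider two special cases. On the complete graph with equal weights and at most $b<n$ Byzantine neighbors per worker, $k_i=n-b$. Hence $\kappa=b/(n-b)$, which equals the server lower bound of \citet{allouah2023}. On a general graph, a cohesive set $K$ satisfies
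\[
\gamma|K|\Big(1-\frac{|K|}{n}\Big)\le\mathbf 1_K^\top(I-\widetilde W)\mathbf 1_K=\sum_{j\in K}W(j,\gset\setminus K)\le\delta|K| .
\]
Therefore
\begin{equation}\label{eq:spectral}
\kappa\le\frac{\delta}{\gamma-\delta}\qquad\text{whenever }\delta<\gamma .
\end{equation}
This derivation also shows what the spectral gap misses. It uses only that the \emph{average} member of $K$ has little outside weight, whereas cohesion requires this of \emph{every} member.

\subsection{Matching lower bounds on every graph}

\begin{theorem}\label{thm:lower}
Fix $\GR$, $\delta$, a worker $i$ and $\rho>0$. For every algorithm, possibly randomized, there are an attack and scalar inputs of variance $\rho^2$ with $\E|z_i-\bar x|^2\ge\kappa_i\rho^2$. This holds even if the workers know $n$, $\rho$ and the entire communication graph, messages are signed, and the attackers follow the protocol.
\end{theorem}

\begin{proof}
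We extend the two-world argument of \citet{he2022}, which is in the style of \citet{fischer1986}. Let $K\ni i$ be a cohesive set of size $k_i$, and let $U:=\gset\setminus K$. We may assume $p:=|U|/n>0$. Build a graph from $K$ and two copies $U^+,U^-$ of $U$. Each copy has the edges and weights that $U$ has, internally and towards $K$. Give input $0$ to $K$ and $\pm a$ to $U^\pm$, where $p(1-p)a^2=\rho^2$. Let every worker follow the algorithm.

\textbf{World $+$.} The regular workers are $K\cup U^+$, and their mean is $pa$.

\textbf{World $-$.} The regular workers are $K\cup U^-$, and their mean is $-pa$.

In both worlds the regular graph is a copy of $\GR$ and the variance is $\rho^2$. Both attacks are admissible because $K$ is cohesive. The execution is the same in both worlds, so the two expected squared errors average to $\E z_i^2+p^2a^2\ge\frac{p}{1-p}\rho^2=\kappa_i\rho^2$.
\end{proof}

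\subsection{Reaching agreement}

The outputs of \census{} need not coincide. To bring them together, the workers repeat the following stage, called \agree{}, in each coordinate. Worker $i$ sets $u_i=\ell_i=z_i$, and the workers exchange these two numbers for $N$ rounds. In each round, worker $i$ finds the largest $v$ such that the neighbors reporting $u_j\ge v$ have total weight above $\delta$. If such a $v$ exists, it sets $u_i:=\max(u_i,v)$. It lowers $\ell_i$ by the mirror-image rule. At the end it sets $z_i:=(u_i+\ell_i)/2$.

\begin{theorem}\label{thm:agree}
\textnormal{(i)} A stage of \agree{} keeps the regular values within their previous range. On an indivisible network it shrinks the length of that range by a factor of at least two.

\textnormal{(ii)} Suppose the network is not indivisible. Then every algorithm with a finite coefficient at all workers admits an attack and inputs in $\{0,1\}$ for which one regular worker outputs $0$ and another outputs $1$.
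\end{theorem}

So whenever consensus is possible at all, the workers can agree to any precision while keeping the coefficient $\kappa$. By Theorem~\ref{thm:lower}, no smaller coefficient holds at all workers.

\begin{remark}[Components]
Let $S\subseteq\gset$ be connected. Suppose each member has total weight at most $\delta$ on workers outside $S$, regular or Byzantine. We may then regard everyone outside $S$ as Byzantine, so Theorems~\ref{thm:upper} and~\ref{thm:agree}(i) hold with $S$ in place of $\gset$. They hold for all such $S$ in the same execution. Hence, even when global consensus is impossible, each indivisible such $S$ agrees on a good estimate of its own mean. \citet[Appendix~F]{he2022} conjectured component-level consensus of this kind for their algorithm.
\end{remark}

\subsection{Polynomial time on sensor networks}\label{sec:fast}

The cost of \census{} is exponential in the number of records seen, and attackers can inflate that number. We now remove this cost on geometric networks.

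In this subsection all edges, including Byzantine ones, have the same weight, and each regular worker has at most $b\ge1$ Byzantine neighbors. A nonempty set of regular workers is \emph{$t$-cohesive} if each member has at most $t$ regular neighbors outside it. Let $k[t]$ be the smallest size of such a set, and let $\kappa[t]:=(n-k[t])/k[t]$. The attack in Theorem~\ref{thm:lower} preserves equal weights, so the optimal coefficient is $\kappa[b]$.

Call $\GR$ \emph{$\Delta$-cellular} if $\gset$ can be partitioned into cliques, called cells, each of which has edges to at most $\Delta-1$ other cells. Every unit-disk graph is $25$-cellular, whatever the positions of its points: use a grid of side $1/\sqrt2$ times the radio range. Unit-ball graphs in any fixed dimension are likewise $O(1)$-cellular. The workers know $\Delta$ but not the cells.

The difficulty is that attackers can introduce $bn$ forged records, while the density of the network may vary arbitrarily. \fast{} gives each worker a voting weight. These weights are chosen so that every cell has total weight $O(1)$, and all but $O(\Delta^2b)$ workers per cell have weight at least $1$ around them. A record is relayed only if its witnesses have enough weight. Below, the \emph{trimmed sum} of a list of nonnegative numbers is its sum after deleting the $b$ largest entries. Malformed or negative weights are read as $0$.

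\begin{algorithm}[h]
\caption{\fast{} on worker $i$, with trimming level $\alpha$}\label{alg:fast}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{Weigh.} Let $\bar y:=1/(2\Delta^2b)$ and $H:=\lceil\log_2N\rceil$. Start \emph{uncovered}, with $y_i:=2^{-H}\bar y$. In each round $r=0,\dots,H$, exchange $y_i$. If still uncovered, test whether the trimmed sum of $(y_j)_{j\in\Nb_i}$ is at least $1$. If so, become \emph{covered}. If not, and $r<H$, double $y_i$.
\item \textbf{Witness.} Exchange records. Let $P_i$ contain your own record and at most one record from each neighbor. Exchange $(P_i,y_i)$. \emph{Admit} a record $a$ if the trimmed sum of $(y_j:j\in\Nb_i,\ a\in P_j)$ is at least $1/(2\Delta)$.
\item \textbf{Relay.} Let $\Lambda_i$ be the set of admitted records. For $N$ rounds, announce the members of $\Lambda_i$ not yet announced, and add every record that more than $b$ neighbors have announced so far.
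\item \textbf{Estimate.} In each coordinate, delete the $\lfloor2\alpha|\Lambda_i|\rfloor$ largest values in $\Lambda_i$ and as many smallest values. Output the mean of the rest.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Let $\GR$ be $\Delta$-cellular, and suppose $\kappa[\Delta^2b]\le\beta\le1/(60\Delta^2)$. Then \fast{} with $\alpha=6\Delta^2\beta$ has coefficient $60\Delta^2\beta$ at every regular worker. It uses $O(N)$ rounds and time polynomial in $N$, $b$ and $d$. A regular worker sends at most $3n+b$ records on each edge in total.
\end{theorem}

When $\beta$ is within a constant factor of $\kappa[\Delta^2b]$, the error is $O(\Delta^2)$ times the best that any algorithm can achieve on the same graph against $\Delta^2b$ Byzantine neighbors. The constants are much smaller when the deployment is even.

\begin{proposition}\label{prop:grid}
Let $\GR$ be a unit-disk graph, and tile the plane with squares of side $1/\sqrt5$ times the radio range. Suppose that every occupied square holds at least $m>b$ regular workers, and that the occupied squares are connected through shared sides. Then $\kappa[b]\le b/(m-b)$.

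If $b\le m/11$, the following variant of \fast{} has coefficient $10b/(m-b)$: skip Step~1, admit the records listed by at least $m$ members of $\Nb_i$, and take $\alpha=b/(m-b)$.
\end{proposition}

For example, let the workers fill a large square region with between $m$ and $2m$ workers per tile, and give each edge weight $1/(100m)$. Then $\delta=b/(100m)$, and the coefficient is $O(\delta)$ for every $n$. Testing $I-\widetilde W$ on the horizontal coordinate gives $\gamma=O(m/n)$. Once $n\gg m^2$, the spectral guarantees therefore do not allow even one Byzantine neighbor.

\begin{remark}[Clipping on the same network]
Run \textsc{ClippedGossip} with radii $\tau^t$ common to all workers, starting from $1$ on the left half $S$ of this region and $0$ on the right half. In the sum of the values on $S$, the updates along internal edges cancel. The edges leaving $S$ remove $O(\tau^t\sqrt{nm})$ per round, while attackers can add $\tau^t\delta|S|$. If $\delta\gg\sqrt{m/n}$, attackers can thus keep the mean of $S$ at least $1$, and symmetrically keep the mean of the other half at most $0$, forever.
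\end{remark}

Some restriction on the graph is needed for polynomial time.

\begin{proposition}\label{prop:hard}
Fix integers $C,M\ge1$ and let $b=1$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm, given $\beta$ with $\kappa[C]\le\beta\le1/M$, guarantees $\E|z_i-\bar x|^2\le M\beta\rho^2$ at all regular workers of all networks. This holds even for inputs in $\{0,1\}$.
\end{proposition}

\section{Robust Decentralized Optimization}

For training, we apply a robust averaging protocol \textsc{Avg}, such as \census{} or \fast{}, to mini-batch gradients.

\begin{algorithm}[h]
\caption{Decentralized optimization on worker $i$}\label{alg:opt}
Set $x_i^0:=x^0$. For $t=0,\dots,T-1$:
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Let $g_i^t$ be the mean of $B$ fresh stochastic gradients of $f_i$ at $x_i^t$.
\item Run \textsc{Avg} on input $g_i^t$, followed by $J$ stages of \agree{}. Call the result $z_i^t$.
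\item Set $x_i^{t+1}:=x_i^t-z_i^t/L$.
\end{enumerate}
\end{algorithm}

\begin{table}[t]
\centering\small
\caption{Coefficient of the heterogeneity in the limiting squared error.}\label{tab:comparison}
\begin{tabular}{lllc}
\toprule
Reference & Setting & Coefficient & Polynomial time\\
\midrule
\citet{karimireddy2022} & trusted server & $\Theta(\delta)$ & yes\\
\citet{he2022} & $\delta=O(\gamma^2)$ & $O(\delta/\gamma^2)$ & given oracle radii\\
\citet{gaucher2025} & $\delta=O(\gamma)$, averaging & $O(\delta/\gamma^2)$ & yes\\
\midrule
This work & every graph, every $\delta$ & exactly $\kappa_i$ & no\\
This work & $\delta<\gamma$ & at most $\delta/(\gamma-\delta)$ & no\\
This work & unit-disk, small error & $O(\kappa[625b])$ & yes\\
This work & even deployment, any $\gamma$ & $O(\delta)$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:opt}
Let Assumption~\ref{a:opt} hold, and put $s^2:=\zeta^2+\sigma^2/B$.
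\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=*]
\item Suppose the network is indivisible and \textsc{Avg} has coefficient $\hat\kappa\le N$ at every regular worker. Let $\eta\in(0,1]$ and $J\ge\log_2(8T\sqrt N/\eta)$. Then for every $i\in\gset$, Algorithm~\ref{alg:opt} satisfies
\begin{equation}\label{eq:opt}
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(x_i^t)}^2\le\frac{2Lr_0}{T}+\Big((1+\eta)\sqrt{\hat\kappa}\,s+\frac{\sigma}{\sqrt{nB}}\Big)^2 .
\end{equation}
Moreover, $\E\max_{i,j\in\gset}\norm{x_i^t-x_j^t}^2\le\eta^2s^2/L^2$ for all $t\le T$.
\item On every network, a variant with more gradient evaluations satisfies \eqref{eq:opt} at every regular worker $i$ with $\hat\kappa=\kappa_i$ and $\eta=0$.
\item For every network, worker $i$ and algorithm, there are an attack and strongly convex quadratics satisfying Assumption~\ref{a:opt} with $\sigma=0$ for which the output $\hat x_i$ has $\E\norm{\nabla f(\hat x_i)}^2\ge\kappa_i\zeta^2$.
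\end{enumerate}
\end{theorem}

Table~\ref{tab:comparison} compares these results with earlier ones.

\textbf{The exact floor.} Let each worker output a uniformly random iterate, and let $T,B\to\infty$. Parts (ii) and (iii) show that the optimal neighborhood for worker $i$ is exactly $\kappa_i\zeta^2$. On an indivisible network, part (i) with \census{} and $\eta\to0$ attains $\kappa\zeta^2$ with models that agree to any precision.

\textbf{Comparison with a server.} With $\eta=1$, part (i) reaches $8\hat\kappa\zeta^2+\varepsilon$ using
\[
O\Big(\frac{Lr_0\sigma^2}{\varepsilon^2}\Big(\frac1n+\hat\kappa\Big)+\frac{Lr_0}{\varepsilon}\Big)
\]
stochastic gradients per worker, for $\varepsilon\le Lr_0$. This is the rate of \citet{karimireddy2022} with $\hat\kappa$ in place of $\delta$. The hypotheses of Theorem~\ref{thm:fast} imply indivisibility, as does $b\le m/11$ in Proposition~\ref{prop:grid}. Evenly deployed sensor networks therefore attain the server's rate and floor, up to constants, in polynomial time.

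\textbf{Comparison with robust gossip.} By \eqref{eq:spectral}, the floor is at most $2\delta\zeta^2/\gamma$ when $\delta<\gamma/2$. The price is communication: an iteration takes $O(NJ)$ rounds, whereas an iteration of \textsc{ClippedGossip} takes one.

\section{Discussion}

The only unavoidable attack is to show a cohesive set a second copy of the rest of the network. Theorems~\ref{thm:upper} and~\ref{thm:lower} say that, against the best algorithm, equivocation, tampering and fake identities achieve nothing more. A network can therefore mix slowly and still be robust. What it needs is that every nonempty set missing a sizable share of the workers has at least one member with strong ties to the outside.

Our results have three limitations. First, the minimax value is taken over all ways of attaching attackers to $\GR$; one fixed, publicly known communication graph may allow a smaller error. Second, the constants in Theorem~\ref{thm:fast} are large, and its trimming level must be supplied. Third, we have not optimized the number of rounds or run experiments. It remains open whether a polynomial-time algorithm with only local knowledge can compete with $\kappa$ on all graphs after a polylogarithmic loss in $\delta$.

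\appendix
\section{Analysis}

\subsection{Lemmas}

\begin{lemma}[Peeling]\label{lem:peel}
Let $\gset\supseteq K^0\supseteq\dots\supseteq K^N\neq\emptyset$. Suppose $W(j,\gset\setminus K^r)\le\delta$ for all $r<N$ and $j\in K^{r+1}$. Then some $K^r$ is cohesive.
\end{lemma}
\begin{proof}
The $N+1>n$ sets have sizes in $\{1,\dots,n\}$, so $K^r=K^{r+1}$ for some $r$. This set is cohesive by hypothesis.
\end{proof}

\begin{lemma}[Means of subsets]\label{lem:subset}
For nonempty sets of records $A\subseteq S$, we have $|\mu_c(A)-\mu_c(S)|\le s_c(S)\sqrt{|S|/|A|-1}$.
\end{lemma}
\begin{proof}
Let $p=|A|/|S|$. Under the uniform distribution on $S$, the covariance of coordinate $c$ with $\mathbf 1_A$ is $p(\mu_c(A)-\mu_c(S))$. By Cauchy--Schwarz its absolute value is at most $s_c(S)\sqrt{p(1-p)}$.
\end{proof}

From now on $R$ denotes the set of the $n$ records of regular workers, so $\mu_c(R)=\bar x[c]$ and $s_c(R)=s_c$. Any other record is \emph{forged}.

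\begin{lemma}[Trimming]\label{lem:trim}
Let $\alpha\le1/10$, and suppose $|R\setminus\Lambda_i|\le\alpha n$ and $|\Lambda_i\setminus R|\le\alpha n$. Then Step~4 of Algorithm~\ref{alg:fast} satisfies \eqref{eq:coef} with $\hat\kappa=10\alpha$.
\end{lemma}
\begin{proof}
Let $m=|\Lambda_i|\ge(1-\alpha)n$, $q=\lfloor2\alpha m\rfloor$ and $e=|\Lambda_i\setminus R|$. Since $e\le\alpha n\le2\alpha m$, we have $e\le q$. Fix a coordinate. Sort all values in $\Lambda_i$ as $v_1\le\dots\le v_m$, and those in $\Lambda_i\cap R$ as $u_1\le\dots\le u_{m-e}$. Then $u_{j-e}\le v_j\le u_j$ for $q<j\le m-q$. So the output lies between the means of two subsets of $R$, each of size
\[
m-2q\ge(1-4\alpha)(1-\alpha)n\ge(1-5\alpha)n .
\]
Lemma~\ref{lem:subset} gives the coefficient $5\alpha/(1-5\alpha)\le10\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:main}

\emph{The true set survives.} Since $\GR$ is connected and $N\ge n$, every regular worker sees all of $R$ in Step~1. Hence $R\in\cL_j^0$ for all $j\in\gset$. If $R\in\cL_j^r$ for all regular $j$, then only Byzantine neighbors can omit it, and they have weight at most $\delta$. By induction $R\in\cL_j^N$ for all $j\in\gset$.

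\emph{Every survivor has a large overlap with $R$.} Fix $i\in\gset$ and $S\in\cL_i^N$. The sets $K^r:=\{j\in\gset:S\in\cL_j^r\}$ are nested and contain $i$. The veto rule gives the hypothesis of Lemma~\ref{lem:peel}, so some $K^r$ is cohesive and $|K^0|\ge k_i$. The set $S$ contains the record of each member of $K^0$, and these records are distinct. Thus $|S\cap R|\ge k_i$. As $S$ was arbitrary, $\omega(R)\ge k_i$.

\emph{The estimate.} All members of $\cL_i^N$ contain the record of $i$, so $\omega(S)\ge1$ for each of them. Fix a coordinate $c$. Let $I(S)$ be the closed interval with center $\mu_c(S)$ and radius $s_c(S)\sqrt{|S|/\omega(S)-1}$. For $S,S'\in\cL_i^N$, Lemma~\ref{lem:subset} shows that $\mu_c(S\cap S')$ lies in both $I(S)$ and $I(S')$. So every left endpoint is at most every right endpoint. The output $z_i[c]$ is the largest left endpoint, and therefore lies in all the intervals. In particular it lies in $I(R)$, which has center $\bar x[c]$ and radius at most $s_c\sqrt{n/k_i-1}=s_c\sqrt{\kappa_i}$. \qed

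\subsection{Proof of Theorem~\ref{thm:agree}}

(i) Let $[z_{\min},z_{\max}]$ be the range of the regular values at the start of the stage. Let $u_i^r$ and $\ell_i^r$ be the values after $r$ rounds. Any set of neighbors of weight above $\delta$ contains a regular worker. By induction,
\[
z_{\min}\le\ell_i^r\le z_i\le u_i^r\le z_{\max},
\]
which proves the first claim.

Now fix $i,j\in\gset$ and put $K^r:=\{p\in\gset:u_p^r\le u_i^N\}$. These sets are nested and contain $i$. If $W(p,\gset\setminus K^r)>\delta$, the update gives $u_p^{r+1}>u_i^N$, so $p\notin K^{r+1}$. Lemma~\ref{lem:peel} therefore yields a cohesive set on which $z_p\le u_i^N$. Symmetrically, there is a cohesive set on which $z_p\ge\ell_j^N$. On an indivisible network these two sets intersect, so $\ell_j^N\le u_i^N$. Hence
\[
\frac{u_j^N+\ell_j^N}{2}-\frac{u_i^N+\ell_i^N}{2}\le\frac{u_j^N-\ell_i^N}{2}\le\frac{z_{\max}-z_{\min}}{2}.
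\]

(ii) Let $K_0,K_1$ be disjoint cohesive sets. Give input $1$ to $K_1$ and input $0$ to all other regular workers. For $a\in\{0,1\}$, attach to $K_a$ a Byzantine copy $U_a$ of $\gset\setminus K_a$, as in the proof of Theorem~\ref{thm:lower}. Let $U_a$ follow the algorithm with input $a$. This attack is admissible because $K_0$ and $K_1$ are cohesive and disjoint.

The same execution is also an admissible attack on the regular set $K_a\cup U_a$. That set is a copy of $\GR$ whose inputs all equal $a$ and so have variance $0$. A finite coefficient forces the workers of $K_a$ to output $a$. \qed

\subsection{Proof of Theorem~\ref{thm:fast} and Proposition~\ref{prop:grid}}

Call a set of regular workers \emph{blocking} if it meets every $b$-cohesive set. We repeatedly use the following fact: a $t$-cohesive set that meets a clique misses at most $t$ of its members.

\begin{lemma}[Relay]\label{lem:relay}
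After Step~3, every record held by a regular worker was admitted by some regular worker. A record admitted by all members of a blocking set is held by all regular workers.
\end{lemma}
\begin{proof}
Any $b+1$ neighbors include a regular one, so the first claim follows by induction on the rounds. For the second, let $K^r$ be the set of regular workers that do not hold the record after $r$ rounds. If $K^N\ne\emptyset$, Lemma~\ref{lem:peel} gives a $b$-cohesive subset of $K^0$. This subset avoids the blocking set, a contradiction.
\end{proof}

For the next two lemmas, assume the hypotheses of Theorem~\ref{thm:fast} and put
\[
h:=n-k[\Delta^2b]\le\beta n,\qquad \nu:=\sum_{\text{cells }Q}\min(b,|Q|).
\]
Every $\Delta^2b$-cohesive set has more than $n/2$ members. Call a cell \emph{big} if it has more than $\Delta b$ members. A big cell exists, since otherwise all degrees are below $\Delta^2b$ and singletons are $\Delta^2b$-cohesive.

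\begin{lemma}[Structure]\label{lem:structure}
We have $\nu\le h$. Moreover, there are a family $\cX$ of big cells and a set $K\subseteq\bigcup\cX$ such that:
\textnormal{(a)} each worker in $K$ has at most $b$ neighbors in each big cell outside $\cX$;
\textnormal{(b)} $|K|\ge n-h$;
\textnormal{(c)} every cell in $\cX$ is blocking.
\end{lemma}
\begin{proof}
Delete $\min(b,|Q|)$ workers from each cell $Q$. The remaining set is nonempty and $\Delta b$-cohesive. Hence $n-\nu\ge k[\Delta^2b]$, that is, $\nu\le h$.

For distinct big cells, draw an arc $Q\to Q'$ if more than $b$ workers of $Q'$ each have more than $b$ neighbors in $Q$. Let $\cX$ be a strongly connected component with no incoming arc. Let $K$ be the set of workers in $\bigcup\cX$ that satisfy (a).

Since $\cX$ has no incoming arc, each cell of $\cX$ has at most $(\Delta-1)b$ workers outside $K$. In particular $K\neq\emptyset$. The neighbors of a worker $j\in K$ lie in at most $\Delta$ cells. Each such cell is not big, or is big and outside $\cX$, or belongs to $\cX$. In all three cases it contains at most $\Delta b$ neighbors of $j$ outside $K$. So $K$ is $\Delta^2b$-cohesive, which proves (b).

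Let $A$ be $b$-cohesive. Both $A$ and $K$ have more than $n/2$ members, so $A$ meets a cell of $\cX$. Suppose $A$ meets $Q'$ and $Q\to Q'$. Since $A$ misses at most $b$ workers of $Q'$, it contains one with more than $b$ neighbors in $Q$. At least one of these neighbors is in $A$, so $A$ meets $Q$. By strong connectivity $A$ meets every cell of $\cX$, which proves (c).
\end{proof}

Write $y(A):=\sum_{j\in A}y_j$ for $A\subseteq\gset$. Regular weights never decrease and never exceed $\bar y$. Consider a list formed by a regular worker, and let $A$ be the set of regular workers that contribute to it. The list has at most $b$ other entries, so
\begin{equation}\label{eq:trimsum}
y(A)-b\bar y\ \le\ \text{trimmed sum}\ \le\ y(A),\qquad\text{where } b\bar y=\frac1{2\Delta^2}.
\end{equation}

\begin{lemma}[Weights]\label{lem:weights}
After Step~1:
\textnormal{(a)} $y(\Nb_i\cap\gset)\ge1$ for every covered $i\in\gset$;
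\textnormal{(b)} $b\,y(\gset)\le3\nu$;
\textnormal{(c)} at most $3\Delta^2\nu$ regular workers are uncovered.
\end{lemma}
\begin{proof}
Part (a) follows from the upper bound in \eqref{eq:trimsum}.

Fix a cell $Q$. Initially $y(Q)\le\bar y\le1/2$. If a member of $Q$ fails the test in some round, the lower bound in \eqref{eq:trimsum} gives $y(Q)<3/2$ at the start of that round. The weight of $Q$ changes only in such rounds, and then at most doubles. So $y(Q)<3$ throughout. It follows that $b\,y(Q)\le\min(3b,\,b\bar y|Q|)\le3\min(b,|Q|)$, and summing over cells gives (b).

A worker that ends uncovered has weight $\bar y$ in the last round and fails the test there. So $Q$ contains at most $3/(2\bar y)=3\Delta^2b$ such workers, and hence at most $3\Delta^2\min(b,|Q|)$. Summing over cells gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
\emph{Few records are forged.} Suppose a regular worker admits a forged record. By \eqref{eq:trimsum}, the regular workers that list this record have total weight at least $1/(2\Delta)$. Each regular list $P_j$ contains at most $b$ forged records. So the number of distinct forged records admitted by regular workers is at most
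\[
2\Delta\,b\,y(\gset)\le6\Delta\nu\le6\Delta\beta n\le\alpha n .
\]
By Lemma~\ref{lem:relay}, $|\Lambda_i\setminus R|\le\alpha n$ for every regular $i$.

\emph{Few records are lost.} Let $j\in K$ be covered. By Lemma~\ref{lem:weights}(a), some cell $Q$ has $y(\Nb_j\cap Q)\ge1/\Delta$. Then $|\Nb_j\cap Q|\ge1/(\Delta\bar y)=2\Delta b$. So $Q$ is big, and Lemma~\ref{lem:structure}(a) forces $Q\in\cX$.

All members of $\Nb_j\cap Q$ list the record of $j$, and $Q$ is a clique. Every worker of $Q$ therefore computes a trimmed sum of at least $1/\Delta-1/(2\Delta^2)\ge1/(2\Delta)$ for this record, and admits it. Since $Q$ is blocking, the record reaches every regular worker. Hence
\[
|R\setminus\Lambda_i|\le h+3\Delta^2\nu\le4\Delta^2\beta n\le\alpha n .
\]
As $\alpha\le1/10$, Lemma~\ref{lem:trim} gives the coefficient $10\alpha=60\Delta^2\beta$.

\emph{Cost.} On each edge a regular worker sends its record, a list of at most $n+b$ records, and at most $(1+\alpha)n$ announcements. This is at most $3n+b$ records. A worker can therefore ignore everything after the first $3N+b$ records on an edge, which makes the running time polynomial.
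\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Two squares that share a side form a clique. So a $b$-cohesive set that meets a square misses at most $b$ workers in it and in each adjacent square. Since $m>b$, it meets each adjacent occupied square. By connectivity, it meets every occupied square and misses at most $b$ workers in each. Hence $k[b]\ge(1-b/m)n$, which gives $\kappa[b]\le b/(m-b)$. It also follows that every occupied square is blocking.

In the variant, the record of a regular worker is admitted by its whole square. By Lemma~\ref{lem:relay}, no such record is lost. An admitted forged record is listed by at least $m-b$ regular workers, so there are at most $bn/(m-b)=\alpha n$ of them. If $b\le m/11$ then $\alpha\le1/10$, and Lemma~\ref{lem:trim} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

Write $\rms{X}:=(\E\norm X^2)^{1/2}$ and $e_i^t:=z_i^t-\nabla f(x_i^t)$. By smoothness,
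\[
f(x_i^{t+1})\le f(x_i^t)-\frac1L\langle\nabla f(x_i^t),z_i^t\rangle+\frac1{2L}\norm{z_i^t}^2
=f(x_i^t)-\frac1{2L}\norm{\nabla f(x_i^t)}^2+\frac1{2L}\norm{e_i^t}^2 .
\]
Summing over $t$ shows that \eqref{eq:opt} follows from
\begin{equation}\label{eq:goal}
\rms{e_i^t}\le(1+\eta)\sqrt{\hat\kappa}\,s+\sigma/\sqrt{nB}.
\end{equation}

(i) Let $D_t$ be the length of the diagonal of the smallest axis-parallel box containing the regular iterates $x_j^t$. Let $\bar g^t$ and $\rho_t^2$ be the mean and variance of the regular gradients $g_j^t$. Put $\xi_j^t:=g_j^t-\nabla f_j(x_j^t)$. Then
\begin{equation}\label{eq:split}
g_j^t-\nabla f(x_i^t)=\big[\nabla f_j(x_i^t)-\nabla f(x_i^t)+\xi_j^t\big]+\big[\nabla f_j(x_j^t)-\nabla f_j(x_i^t)\big].
\end{equation}
The noise is conditionally centered. So the expected squared norm of the first bracket, averaged over $j$, is at most $s^2$. The second bracket has norm at most $LD_t$. The variance is at most the mean squared distance to any point, so Minkowski's inequality gives
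\begin{equation}\label{eq:rho}
\rms{\rho_t}\le s+L\rms{D_t}.
\end{equation}

By \eqref{eq:coef}, the outputs of \textsc{Avg} lie in a box centered at $\bar g^t$ whose diagonal has length $2\sqrt{\hat\kappa}\rho_t$. By Theorem~\ref{thm:agree}(i), the vectors $z_j^t$ lie in this box too. They also lie in a box with diagonal at most $\lambda\rho_t$, where $\lambda:=2^{1-J}\sqrt{\hat\kappa}$. Therefore
\[
\norm{z_i^t-\bar g^t}\le\sqrt{\hat\kappa}\,\rho_t
\qquad\text{and}\qquad
LD_{t+1}\le LD_t+\lambda\rho_t .
\]
With \eqref{eq:rho} and $D_0=0$, this gives $s+L\rms{D_t}\le(1+\lambda)^ts$. The choice of $J$ ensures $\lambda T\le\eta\sqrt{\hat\kappa}/(4\sqrt N)\le1/4$. So for $t\le T$,
\begin{equation}\label{eq:D}
L\rms{D_t}\le2\lambda Ts\le\frac{\eta\sqrt{\hat\kappa}\,s}{2\sqrt N}\le\frac{\eta\sqrt{\hat\kappa}\,s}{1+\sqrt{\hat\kappa}} .
\end{equation}
This proves the consensus bound.

Averaging \eqref{eq:split} over $j$ and using independence gives $\rms{\bar g^t-\nabla f(x_i^t)}\le\sigma/\sqrt{nB}+L\rms{D_t}$. Combining this with \eqref{eq:rho},
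\[
\rms{e_i^t}\le\sqrt{\hat\kappa}\,s+(1+\sqrt{\hat\kappa})L\rms{D_t}+\sigma/\sqrt{nB}.
\]
Now \eqref{eq:D} yields \eqref{eq:goal}.

(ii) In each iteration, the workers first flood their current iterates for $N$ rounds. For every point it has seen, a worker draws a fresh mini-batch gradient at that point and runs a separate instance of \census{} on it. Worker $i$ takes $z_i^t$ from the instance for its own point $x_i^t$. All regular workers take part in this instance, and all their gradients are evaluated at $x_i^t$. So the second bracket in \eqref{eq:split} disappears, and Theorem~\ref{thm:upper} gives $\rms{e_i^t}\le\sqrt{\kappa_i}\,s+\sigma/\sqrt{nB}$.

(iii) We may assume $\kappa_i\zeta^2>0$. Use the two worlds of Theorem~\ref{thm:lower} with $\rho=\zeta$. A worker with input $a_j\in\{0,a,-a\}$ receives the objective $f_j(x)=\frac L2\norm x^2-a_jx[1]$. Assumption~\ref{a:opt} holds in both worlds, and the first coordinate of $\nabla f(x)$ is $Lx[1]\mp pa$. The output $\hat x_i$ has the same distribution in both worlds. So the two values of $\E\norm{\nabla f(\hat x_i)}^2$ average to at least $p^2a^2=\kappa_i\zeta^2$. \qed

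\subsection{Proof of Proposition~\ref{prop:hard}}

A Label Cover instance consists of a bipartite graph $(U,V,E)$ in which all vertices of $V$ have the same degree, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling $(a_u),(a_v)$ satisfies the edge $uv$ if $\pi_{uv}(a_u)=a_v$. We use the following standard consequence of \citet{arora1998} and \citet{raz1998}. For every $\theta>0$ there are fixed alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\theta$ fraction of the edges. Our use of biased subsets and disjoint families follows \citet{dinur2005}.

Put $q:=200M$ and $\beta:=5/q$. Choose an integer $D$ with $(1-q^{-C})^D\le1/q$, and let $\theta:=1/(qC^2D)$.

\paragraph{The network.} The network is made of disjoint cliques, which we again call cells. There is a root cell $O$, a cell $(u,A)$ for each $u\in U$ and nonempty $A\subseteq\Sigma$, and a cell $(v,\phi)$ for each $v\in V$ and $\phi:\Sigma'\to\{1,\dots,q\}$.

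Cells are joined by rules of the form ``$Q$ \emph{demands} $(Q_1,\dots,Q_p)$'', where $p>C$ and repetitions are allowed. To implement a rule, choose $C+1$ workers of $Q$. Join each of them to $p$ workers, one for each entry of the list. Every worker chosen in this process is one that has not been chosen before. We say that $Q$ \emph{forces} $Q'$ if it demands $C+1$ copies of $Q'$. The rules are:
\begin{enumerate}[itemsep=0pt]
\item every cell other than $O$ forces $O$, and $O$ forces every $(u,\Sigma)$;
\item if $|A|>C$, then $(u,A)$ demands the list of all $(u,A\setminus\{a\})$ with $a\in A$;
\item if $|A|\le C$, $uv\in E$ and $\phi\equiv1$ on $\pi_{uv}(A)$, then $(u,A)$ forces $(v,\phi)$.
\end{enumerate}
Consider a rule whose cells are all regular. A $C$-cohesive set that meets $Q$ contains one of the $C+1$ chosen workers, and hence meets some $Q_j$.

Make all cells large enough to implement the rules. Give the cells $(v,\phi)$ a common size of at least $Cq$, and let $P$ be their total size. Take this common size large enough that the cells $(u,A)$ have total size at most $P/q$. Let $|O|=P+C$. The network has polynomial size $N$.

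Give input $1$ to the cells $(v,\phi)$ and input $0$ to the others. Simulate the algorithm on all $N$ workers, and let $z$ be the output of a fixed worker in $O$.

\paragraph{Satisfiable instances.} Fix a satisfying labeling. Declare regular the cell $O$, the cells $(u,A)$ with $a_u\in A$, and the cells $(v,\phi)$ with $\phi(a_v)=1$. The regular graph is connected through $O$. Each rule of a regular cell has at most one Byzantine entry, and a worker chosen for an entry has only one edge leaving its cell. So each regular worker has at most one Byzantine neighbor.

Every $C$-cohesive set meets $O$, so $k[C]\ge P$. Since $n\le P+3P/q$, we get $\kappa[C]\le\beta$. Exactly $P/q$ regular workers have input $1$, so $\bar x\le1/q$ and $\rho^2\le1/q$. By Markov's inequality,
\[
\Pr[z\ge1/6]\le\Pr[|z-\bar x|\ge1/12]\le144M\beta/q<1/3 .
\]

\paragraph{Instances of value at most $\theta$.} Declare every worker regular. Then $n\le3P$, so $\bar x\ge1/3$. Let $K$ be $C$-cohesive. By rules 1 and 2, $K$ meets $O$, and for each $u$ it meets a cell $(u,A_u)$ with $|A_u|\le C$. Call $v$ \emph{spread} if the sets $\pi_{uv}(A_u)$, $uv\in E$, include $D$ pairwise disjoint ones.

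If $v$ is not spread, let $Y_v$ be the union of a maximal disjoint subfamily. Then $|Y_v|\le CD$, and $Y_v$ meets every $\pi_{uv}(A_u)$. Draw each $a_u$ uniformly from $A_u$ and each such $a_v$ uniformly from $Y_v$. Every edge at a non-spread vertex is satisfied with probability at least $1/(C^2D)$. Hence at most a $C^2D\theta=1/q$ fraction of $V$ is not spread.

If $v$ is spread, rule 3 shows that $K$ meets all but a fraction $(1-q^{-C})^D\le1/q$ of the cells $(v,\phi)$. So the cells $(v,\phi)$ that $K$ does not meet hold at most $2P/q$ workers in total. In addition, $K$ misses at most $P/q$ workers in the remaining cells $(v,\phi)$, at most $P/q$ in the cells $(u,A)$, and at most $C\le P/q$ in $O$. Since $|K|\ge P$, we get $\kappa[C]\le5/q=\beta$. Using $\rho^2\le1/4$,
\[
\Pr[z<1/6]\le\Pr[|z-\bar x|\ge1/6]\le9M\beta<1/3 .
\]

Comparing $z$ with $1/6$ therefore solves an NP-hard problem in randomized polynomial time. \qed

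\end{document}
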